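# A functional limit law for the increments of the empirical process, jointly in all bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract:** Varron (2008) showed that the functional limit law for the local empirical process $G_n(K,h,z)$ holds uniformly in the bandwidth $h$, each bandwidth being examined separately. We prove a limit law for the whole path $(K,h)\mapsto G_n(K,h,z)$, in which a single location $z$ serves all bandwidths. The limit set is described by one energy constraint per scale. The law holds in probability for $c\log n/n\le h\le\mathfrak h_n$ whenever $\mathfrak h_n\to0$, so it covers the Gaussian and Poisson regimes together. Its outer half holds almost surely if $\log(1/\mathfrak h_n)/\log\log n\to\infty$, and its inner half if $\log(1/\mathfrak h_n)/\log\log\log n\to\infty$. Neither infinite limit can be replaced by a finite one.

**AMS subject classifications:** Primary 60F15, 60F17; secondary 62G07.
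**Keywords and phrases:** Empirical processes, functional limit theorems, multiscale statistics, density estimation.

## 1. Introduction and statement of main results

### 1.1. Introduction

Consider i.i.d. random vectors $Z_1,Z_2,\dots$ in $\mathbb R^d$ with law $P$. For a Borel function $K$, $h>0$ and $z\in\mathbb R^d$, put $K_{h,z}(x):=K((x-z)/h^{1/d})$ and
$$G_n(K,h,z):=\sum_{i=1}^n\big(K_{h,z}(Z_i)-PK_{h,z}\big).$$
The location $z$ ranges over a compact set $H$ with nonempty interior, and $K$ over a class $\mathcal G$. We assume the following throughout.

(Hf) On a compact neighbourhood of $H$, $P$ has a continuous density $f$ with $0<f_-\le f\le f_+$.

(HK) The members of $\mathcal G$ satisfy $|K|\le1$ and vanish off $I^d:=[0,1]^d$. The class $\mathcal F:=\{K_{h,z}:K\in\mathcal G,\ h>0,\ z\in\mathbb R^d\}$ is pointwise measurable. Its $L_2(Q)$ covering numbers at radius $\epsilon\in(0,1)$ are at most $C_0\epsilon^{-C_0}$, uniformly over probability measures $Q$.

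Write $L(h):=\log(1/h)$ and
$$X_{n,z}(K,h):=\frac{G_n(K,h,z)}{\sqrt{2f(z)nhL(h)}}.$$
For $\Psi:\mathcal G\to\mathbb R$, let $J(\Psi)$ be the minimum of $\int_{I^d}g^2$ over the $g$ such that $\Psi(K)=\int Kg$ for all $K\in\mathcal G$, with $\min\emptyset=\infty$. The Strassen ball is $\mathbb K:=\{J\le1\}$.

After the work of Stute (1982) on oscillation moduli, Deheuvels and Mason (1992) for $d=1$, and Mason (2004) in general, proved that $\{X_{n,z}(\cdot,h_n):z\in H\}$ converges to $\mathbb K$. They used the Csörgő–Révész–Stute (CRS) conditions
$$h_n\downarrow0,\qquad nh_n\uparrow\infty,\qquad nh_n/\log n\to\infty,\qquad L(h_n)/\log\log n\to\infty.$$
The result that we improve is the following.

**Theorem** (Varron, 2008). *If $h_n$ and $\mathfrak h_n>2h_n$ both obey the CRS conditions, then almost surely*
$$\sup_{h_n\le h\le\mathfrak h_n}\ \sup_{z\in H}\ \inf_{\Psi\in\mathbb K}\|X_{n,z}(\cdot,h)-\Psi\|_{\mathcal G}\to0,$$
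$$\sup_{h_n\le h\le\mathfrak h_n}\ \inf_{z\in H}\|X_{n,z}(\cdot,h)-\Psi\|_{\mathcal G}\to0\quad\text{for each }\Psi\in\mathbb K.$$

Varron and Van Keilegom (2011) obtained related exact rates for regression-type estimators. Deheuvels and Ouadah (2013), and Deheuvels (2019) in the multivariate case, gave uniform in bandwidth functional laws in probability. For a single bandwidth $h_n\sim c\log n/n$ the limit is a Poisson entropy ball; see Deheuvels and Mason (1992) and Varron (2012).

These laws describe one bandwidth at a time. In the second assertion above, the point $z$ changes with $h$. The first assertion only places a pair $(X_{n,z}(\cdot,h),X_{n,z}(\cdot,h'))$ near $\mathbb K\times\mathbb K$, which turns out to be too large. We determine which functions of $(K,h)$ actually occur at some location. To our knowledge this is new even for $d=1$. Our results are stated in §1.2, and the main theorem is proved in §2.

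### 1.2. Statement of the result

Let $\ell(x):=(1+x)\log(1+x)-x$ for $x\ge-1$, and $\ell(x):=\infty$ for $x<-1$. Set
$$\phi_N(x):=N\ell\big(x\sqrt{2/N}\big)\quad(1<N<\infty),\qquad\phi_\infty(x):=x^2,\qquad Q_h:=[0,h^{1/d}]^d.$$
For $1<N\le\infty$, let $\mathcal E_N$ be the set of Borel functions $g$ that vanish off $I^d$ and satisfy
$$\int_{I^d\setminus Q_h}\phi_N(g)\le\min\{L(h),\log N\}\qquad\text{for every }0<h<1.\tag{1}$$
We call $\int\phi_N(g)$ the *energy* of $g$. The limit sets are
$$\mathbb K_N:=\{\Psi_g:g\in\mathcal E_N\},\qquad\Psi_g(K,h):=\frac1{\sqrt{hL(h)}}\int K_{h,0}\,g.$$
The integrals converge by the proof of Lemma 2.1 below. Paths are compared in the seminorm
$$\|X\|_n:=\sup_{K\in\mathcal G}\ \sup_{h_n\le h\le\mathfrak h_n}|X(K,h)|.$$
Probabilities are outer probabilities where necessary.

**Theorem 1.** *Assume (Hf) and (HK). Let $h_n\le\mathfrak h_n$ satisfy $\liminf nh_n/\log n>0$ and $\mathfrak h_n\to0$.*

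*(i) We have*
$$\sup_{z\in H}\ \inf_{\Psi\in\mathbb K_{nf(z)}}\|X_{n,z}-\Psi\|_n\to0$$
*in probability, and almost surely if $L(\mathfrak h_n)/\log\log n\to\infty$.*

*(ii) For each open set $V\subset H$ and each $y\in V$,*
$$\sup_{\Psi\in\mathbb K_{nf(y)}}\ \inf_{z\in V}\|X_{n,z}-\Psi\|_n\to0$$
*in probability, and almost surely if $L(\mathfrak h_n)/\log\log\log n\to\infty$.*

*(iii) If $nh_n/\log n\to\infty$, the $\|\cdot\|_n$-Hausdorff distance between $\mathbb K_{nf(z)}$ and $\mathbb K_\infty$ tends to $0$ uniformly in $z\in H$. Hence (i) and (ii) then hold with the fixed set $\mathbb K_\infty$.*

In particular, under Varron's assumptions, the set of paths $\{X_{n,z}:z\in H\}$ is almost surely at Hausdorff distance $o(1)$ from
$$\Big\{\Psi_g:\ \int_{I^d\setminus Q_h}g^2\le\log(1/h)\ \text{ for all }0<h<1\Big\}.$$

**Sketch of the proof.** The number of scales is unbounded, so a large deviation principle in a fixed function space is not enough.

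- For (i), we partition a neighbourhood of $z$ into cubes that shrink towards $z$, and keep only those with an unusual count. The resulting histogram is $g$. An exponential moment bound, independent of the number of scales, gives (1).
- For (ii), we build a tree of locations in which different nodes use disjoint parts of a Poisson sample. We remove the nodes that fail to imitate $g$. Condition (1) keeps the population alive in every generation. The failure probabilities are doubly exponentially small, which lets us treat all $g$ at once.

Nested constraints like (1) are familiar from Derrida's (1985) generalized random energy model and from the paths of branching Brownian motion (Git, 1998; Harris and Roberts, 2009). We borrow the population viewpoint from that literature. Cantor constructions of exceptional points go back at least to Orey and Taylor (1974).

Our first corollary treats finitely many bandwidths. Its case $l=1$ contains Varron's theorem.

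**Corollary 1.1.** *Suppose that $nh_n/\log n\to\infty$ and $L(\mathfrak h_n)/\log\log n\to\infty$. Fix $l\ge1$ and $\epsilon_n\to0$. Almost surely, uniformly over $b_1,\dots,b_l\in[h_n,\mathfrak h_n]$ with $b_{i+1}\le\epsilon_nb_i$, the set $\{(X_{n,z}(\cdot,b_i))_{i\le l}:z\in H\}$ is at Hausdorff distance $o(1)$ from*
$$\Big\{(\Psi_1,\dots,\Psi_l):\ \sum_{i\le k}L(b_i)J(\Psi_i)\le L(b_k)\ \text{ for }k=1,\dots,l\Big\}.\tag{2}$$

*Proof.* By Theorem 1, it suffices to compare (2) with the restriction of $\mathbb K_\infty$ to these bandwidths. Given $\varepsilon\in(0,1)$, take $\delta\le\varepsilon^2$ as in Lemma 2.1. The sets $R_i:=Q_{b_i}\setminus Q_{\delta b_i}$ are disjoint for large $n$.

For $g\in\mathcal E_\infty$, the functional $\Psi_i:=\Psi_{g1_{R_i}}(\cdot,b_i)$ is within $\varepsilon$ of $\Psi_g(\cdot,b_i)$, and $L(b_i)J(\Psi_i)\le\int_{R_i}g^2$. The $k$-th sum in (2) is thus at most $L(\delta b_k)=(1+o(1))L(b_k)$. Multiplying the $\Psi_i$ by $1-o(1)$ gives a point of (2).

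Conversely, take a point of (2), and let $g_i$ attain $J(\Psi_i)$. Put
$$g(x):=\sum_i\sqrt{L(b_i)/b_i}\;g_i(x/b_i^{1/d})1_{R_i}(x).$$
Only the $R_i$ with $b_i>h$ meet $I^d\setminus Q_h$, so $g\in\mathcal E_\infty$. Lemma 2.1 and the Cauchy–Schwarz inequality give $\|\Psi_g(\cdot,b_i)-\Psi_i\|_{\mathcal G}\le\varepsilon+\sqrt\delta\le2\varepsilon$. □

The quantity $X_{n,z}(K,h)$ is the normalised stochastic error of the kernel density estimator. We therefore obtain exact constants for statistics that compare bandwidths at a common point.

**Corollary 1.2.** *Let $K\in\mathcal G$, $0<\alpha_1<\dots<\alpha_l<1$ with $l\ge2$, and $\rho:=\alpha_1/\alpha_2$. Almost surely,*
$$\sup_{z\in H}\min_{i\le l}X_{n,z}(K,n^{-\alpha_i})\to\|K\|_2\min_{k\le l}\sqrt{\frac{\alpha_k}{\alpha_1+\dots+\alpha_k}},$$
$$\sup_{z\in H}\big|X_{n,z}(K,n^{-\alpha_1})-X_{n,z}(K,n^{-\alpha_2})\big|\to\|K\|_2\times\begin{cases}1+\sqrt{1-\rho},&\rho\le\frac{\sqrt5-1}2,\\ \sqrt{1+1/\rho},&\rho\ge\frac{\sqrt5-1}2.\end{cases}$$

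*Proof.* Evaluated at $K$, the set (2) is $\|K\|_2\{x\in\mathbb R^l:\sum_{i\le k}\alpha_ix_i^2\le\alpha_k\text{ for all }k\}$. The first limit follows. For the second, the maximum of $x_1-x_2$ on the ellipse $\rho x_1^2+x_2^2\le1$ is $\sqrt{1+1/\rho}$, attained at $x_1=(\rho+\rho^2)^{-1/2}$. When this value of $x_1$ exceeds $1$, the constrained maximum is attained at $x_1=1$. □

The next result shows that the two conditions for almost sure convergence have the right order. For a single bandwidth, the role of $\log\log n$ is classical (Mason, Shorack and Wellner, 1983). The triple logarithm appears for Wiener increments in Csáki and Révész (1979).

**Proposition 1.1.** *Let $P$ be uniform on $[0,1]$, $H=[1/4,1/2]$, $\mathcal G=\{1_{[0,1]}\}$, $h_n=\mathfrak h_n$ and $a>0$. Almost sure convergence fails in (i) if $\mathfrak h_n=(\log n)^{-a}$, and in (ii) if $\mathfrak h_n=(\log\log n)^{-a}$.*

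*Proof.* By (iii) and the proof of Corollary 1.1, the limit sets evaluated at $\mathfrak h_n$ tend to $[-1,1]$. Put $n_k:=\lceil e^{k^2}\rceil$ and $h:=\mathfrak h_{n_k}$. By the Chung–Smirnov law of the iterated logarithm, the first $n_{k-1}$ observations contribute $o(1)$ to $X_{n_k,z}$, almost surely and uniformly in $z$.

By Komlós, Major and Tusnády (1975), the empirical processes of the batches $n_{k-1}<i\le n_k$ can be approximated, with almost sure error $O(n_k^{-1/2}\log n_k)$, by bridges $\mathsf W_k(t)-t\mathsf W_k(1)$. Here the $\mathsf W_k$ are independent Wiener processes. Let
$$\xi_k:=\sup_{z\in H}\frac{|\mathsf W_k(z+h)-\mathsf W_k(z)|}{\sqrt{2hL(h)}},$$
and fix $0<\delta<\min\{1,1/(6a)\}$.

In the first case, the term $h\mathsf W_k(1)$ is almost surely negligible. Using disjoint increments gives $\mathbb P(\xi_k\ge1+\delta)\ge h^{3\delta}$ for large $k$, which is not summable.

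In the second case, cover $H$ by at most $1/h$ intervals of length $h$. Apply Gaussian concentration on each interval, and then Royen's (2014) inequality, by which symmetric convex events of a centred Gaussian measure are positively correlated. For large $k$ this gives
$$\mathbb P\big(\xi_k\le1-\delta,\ |\mathsf W_k(1)|\le1\big)\ge\tfrac12\big(1-h^{(1-\delta)^2-o(1)}\big)^{1/h}\ge\exp(-h^{-2\delta}),$$
which is again not summable. In both cases the second Borel–Cantelli lemma concludes the proof. □

## 2. Proof of Theorem 1

### 2.1. The main tools

We write $|C|$ for Lebesgue measure and $\|\cdot\|_1$ for the associated $L_1$ norm.

#### 2.1.1. Properties of the limit sets

For $s>0$, Young's inequality gives $s|x|\le\ell(|x|)+e^s-1-s\le\ell(x)+s^2e^s/2$. After rescaling,
$$2|x|\le\phi_N(x)/\tau+\tau e^{\tau\sqrt{2/N}}\qquad(\tau>0,\ 1<N\le\infty).\tag{3}$$
By convexity, $\ell(sx)\le s\ell(x)$ for $0<s\le1$. Hence $\phi_{N'}(sx)\le s\sqrt{N'/N}\,\phi_N(x)$ whenever $0<s\sqrt{N/N'}\le1$. It follows that
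$$(1+\gamma)^{-2}\mathcal E_N\subset\mathcal E_{N'}\qquad\text{if }e\le N,N'<\infty\text{ and }(1+\gamma)^{-1}\le N'/N\le1+\gamma.\tag{4}$$

**Lemma 2.1.** *Given $\kappa,\varepsilon>0$, there are $\delta,h^*>0$, and a constant $A_\kappa$ depending only on $\kappa$, with the following property. If $g\in\mathcal E_N$, $h\le h^*$ and $Nh\ge\kappa L(h)$, then*
$$\int_{Q_h}|g|\le A_\kappa\sqrt{hL(h)}\qquad\text{and}\qquad\int_{Q_h}|\varphi g|\le\varepsilon\sqrt{hL(h)}$$
*for every $\varphi$ with $|\varphi|\le2$ and $\|\varphi\|_1\le\delta h$.*

*Proof.* Write $L=L(h)$. Split $Q_h$ into the sets $\Delta_k:=Q_{h^k}\setminus Q_{h^{k+1}}$, $k\ge1$. If $N<\infty$, stop at the first $k$ with $h^{k+1}\le1/N$, and take $\Delta_k:=Q_{h^k}$ for that index. By (1), the energy on $\Delta_k$ is at most $(k+1)L$.

For $k\ge2$, use (3) with $\tau=h^{-k/2}\le\sqrt N$. This gives
$$\int_{Q_h\setminus\Delta_1}|g|\le\sum_{k\ge2}h^{k/2}\big((k+1)L+e^{\sqrt2}\big)=O(hL)=o(\sqrt{hL}).\tag{5}$$
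On $\Delta_1$, use (3) with $\tau=\lambda\sqrt{L/h}$:
$$\int_{\Delta_1}|\varphi g|\le\sqrt{hL}\,\Big(\frac2\lambda+\frac{\|\varphi\|_1}{2h}\lambda e^{\lambda\sqrt{2/\kappa}}\Big).$$
The first claim follows with $\varphi=1_{Q_h}$ and $\lambda=1$. For the second, take $\lambda$ large and then $\delta$ small. □

#### 2.1.2. Blocking and poissonisation

Fix $c>0$ such that $h_n\ge2c\log n/n$ for large $n$. From now on, $A$ denotes constants that depend only on $d,c,f_-,f_+$.

Let $T_1<T_2<\cdots$ be the arrival times of a unit rate Poisson process independent of the sample, and set
$$\nu_s:=\sum_{i:\,T_i\le s}\delta_{Z_i}-sP.$$
The restrictions of $(\nu_s)_{s\ge0}$ to disjoint subsets of $\mathbb R^d$ are independent.

We consider real parameters $m\to\infty$ and $\mathfrak h\to0$ with $c\log m/m\le\mathfrak h$. Our goal is the approximation
$$\Big|\nu_s(K_{h,z})-\sqrt{2N}\int K_{h,0}\,g\Big|\le A\varepsilon\sqrt{mhL(h)}\tag{6}$$
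*simultaneously* for all $K\in\mathcal G$, $h\in[c\log m/m,\mathfrak h]$ and $s\in[m,(1+\gamma)m]$.

**Proposition 2.1.** *Let $0<\varepsilon<1/2$ and $\eta:=\varepsilon/21$. Let $V\subset H$ be an open neighbourhood of $y$ on which $|f/f(y)-1|\le\varepsilon$. There is $\gamma\in(0,\varepsilon]$ such that the following hold for large $m$ and small $\mathfrak h$.*

*(a) Outside an event of probability at most $\mathfrak h^\eta$, every $z\in H$ satisfies (6) with $N=mf(z)$ and some $g\in\mathcal E_N$.*

*(b) Let $N=mf(y)$. Outside an event of probability at most $\exp(-\mathfrak h^{-\eta})$, every $g\in\mathcal E_N$ satisfies (6) with some $z\in V$.*

We first check that this implies (i) and (ii). In (ii) we may shrink $V$ so that the proposition applies. Put $m_k:=(1+\gamma)^{k/3}$. For $m_{k+1}\le n<m_{k+2}$, take $m=m_k$, and let $\mathfrak h=\mathfrak h^{(k)}$ be the largest $\mathfrak h_n$ in this block. Then $[h_n,\mathfrak h_n]\subset[c\log m/m,\mathfrak h]$. Since $T_n/n\to1$, almost surely $T_n\in[m,(1+\gamma)m]$ for large $n$. Moreover,
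$$G_n(K,h,z)=\nu_{T_n}(K_{h,z})+(T_n-n)PK_{h,z}.$$
The last term contributes at most $A|T_n-n|\sqrt{\mathfrak h_n/n}$ to $\|X_{n,z}\|_n$. This tends to $0$ in probability. By the law of the iterated logarithm, it does so almost surely if $\mathfrak h_n\log\log n\to0$, which follows from either extra condition of Theorem 1.

Thus (6) gives $\|X_{n,z}-\sqrt{N/(nf(z))}\,\Psi_g\|_n\le A\varepsilon+o(1)$. By Lemma 2.1, $\|\Psi_g\|_n\le A$. At a further cost of $A\varepsilon$ we can therefore drop the square root and, by (4), pass between $\mathcal E_{mf(\cdot)}$ and $\mathcal E_{nf(\cdot)}$.

The exceptional probabilities tend to $0$. Under the extra condition in (i), $L(\mathfrak h^{(k)})/\log k\to\infty$, so those in (a) are summable in $k$. Under the extra condition in (ii), $L(\mathfrak h^{(k)})/\log\log k\to\infty$, so those in (b) are summable. We conclude by the Borel–Cantelli lemma, letting $\varepsilon\downarrow0$ along a sequence.

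In the proof of Proposition 2.1, the symbols $O$ and $o$ may depend on $\varepsilon$, $V$ and the parameters fixed below. They are uniform in $z,h,K,g$ and in the scale indices.

#### 2.1.3. A concentration inequality

A *cube of level $j$* is a set $2^{-j}(i+[0,1)^d)$ with $i\in\mathbb Z^d$. Put
$$v_j:=2^{-jd},\qquad t_j:=L(v_j),\qquad a_j:=\sqrt{mv_jt_j}.$$
The *level of $h$* is the $j$ with $v_{j+1}<h\le v_j$. For this $j$ we have $a_j\le A\sqrt{mhL(h)}$. Let $j_0$ and $j_1$ be the levels of $\mathfrak h$ and $c\log m/m$. Then $j_0\to\infty$, and
$$t_j\le\log m,\qquad mv_j\ge ct_j\qquad(j_0\le j\le j_1).\tag{7}$$

For $z\in H$, let $z^{(j)}$ be the lower corner of the cube of level $j$ containing $z$. Define the *block* $B_j(z):=z^{(j)}+[0,2^{1-j})^d$. It contains both $B_{j+1}(z)$ and $z+Q_{v_j}$. There are $O(1/v_j)$ blocks of level $j$.

Given $\delta,\gamma>0$ and an integer $q$, a block $B$ of level $j$ is *regular* if it has the following two properties.

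(B1) $|\nu_m(\varphi)|\le\varepsilon a_j$ for all $\varphi=(F-\sigma)1_B$ with $\|\varphi\|_1<\delta v_j$, where $F\in\mathcal F$, $|\sigma|\le1$, and $\sigma$ is constant on cubes of level $j+q$.

(B2) $|(\nu_s-\nu_m)(F1_B)|\le\varepsilon a_j$ for all $F\in\mathcal F$ and $s\in[m,(1+\gamma)m]$.

**Lemma 2.2.** *Let $\delta$ and $\gamma$ be small enough in terms of $\varepsilon,d,c,f_+$. For every fixed $q$, if $m$ is large and $\mathfrak h$ is small, each block of level $j\in[j_0,j_1]$ is irregular with probability at most $v_j^2$.*

*Proof.* Let $\mathcal D$ be a pointwise measurable class with envelope $2\cdot1_B$ and polynomial uniform covering numbers. Suppose that $sP\varphi^2\le\Sigma$ on $\mathcal D$. We claim that
$$\mathbb P\big(\|\nu_s\|_{\mathcal D}\ge b+x\big)\le\exp\Big(-\frac x8\log\Big(1+\frac{4x}{\Sigma+8b}\Big)\Big),\qquad b:=C_1\sqrt{sP(B)},\tag{8}$$
where $C_1$ depends only on the covering bound.

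To see this, take $k$ i.i.d. points whose law restricted to $B$ is $(s/k)P|_B$. Let $S$ be the supremum over $\mathcal D$ of the absolute centred sums. By Theorem 2.14.1 of van der Vaart and Wellner (1996), $\mathbb ES$ is at most a universal constant times the product of $\sqrt k$, the uniform entropy integral and the $L_2$ norm of the envelope. Conditioning each probability measure on $B$ bounds the entropy integral independently of $B$. Thus $\mathbb ES\le b$.

Bousquet's (2002) inequality, applied to the centred functions divided by $4$, states that
$$\mathbb P(S\ge\mathbb ES+x)\le\exp\big(-v\,\ell(x/(4v))\big),\qquad v:=(\Sigma+8b)/16.$$
We have $\ell(x)\ge\frac x2\log(1+x)$ for $x\ge0$. As $k\to\infty$, the point process on $B$ converges in total variation to the Poisson process. This proves (8).

The class in (B1) has polynomial covering numbers, with constants depending on $q$. It is pointwise measurable because its $L_1$ constraint is strict. Apply (8) with $\Sigma=2f_+\delta mv_j$ and $x=\varepsilon a_j/2$. By (7), $b=O(\sqrt{mv_j})$ is both $o(a_j)$ and $o(mv_j)$. With $\xi:=\sqrt{mv_j/t_j}\ge\sqrt c$, property (B1) therefore fails with probability at most
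$$\exp\Big(-\frac{\varepsilon t_j}{16}\,\xi\log\Big(1+\frac{\varepsilon}{2f_+\delta\xi}\Big)\Big).$$
This expression decreases in $\xi$. It is thus at most $v_j^3$ for a small $\delta$ that does not depend on $q$.

For (B2), let $\mathcal D=\mathcal F1_B$. Etemadi's maximal inequality for independent increments bounds the failure probability by $3\sup_{s\le\gamma m}\mathbb P(\|\nu_s\|_{\mathcal D}\ge\varepsilon a_j/3)$. The same computation with $\Sigma=2^df_+\gamma mv_j$ makes this at most $3v_j^3$ for small $\gamma$. □

#### 2.1.4. Choice of parameters and discretisation

Choose $\delta$ and $\gamma\le\varepsilon$ so that Lemma 2.2 applies, and so that Lemma 2.1 applies with $\kappa=cf_-$. For $mf_-\le N\le mf_+$, $g\in\mathcal E_N$ and $j_0\le j\le j_1$, we then have
$$\sqrt{2N}\int_{Q_{v_{j-1}}}|g|\le Aa_j,\qquad\sqrt{2N}\int_{Q_{v_{j-1}}}|\varphi g|\le A\varepsilon a_j\quad\text{if }|\varphi|\le2,\ \|\varphi\|_1\le\delta v_j.\tag{9}$$

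By (HK), $\mathcal G$ is totally bounded in $L_1$. Hence
$$\omega(x):=\sup_{K\in\mathcal G}\ \sup_{|u|_\infty\le x}\|K-K(\cdot+u)\|_1\to0\qquad\text{as }x\to0.$$
Fix integers $p\ge1$ and then $r>p$ such that, with $\Lambda:=rd\log2$,
$$(2^d+1)\,\omega(2^{1-p})+(2^{d+1}+d)2^{-p}<\delta,\qquad\frac pr+\frac3\Lambda\le\frac\varepsilon4.\tag{10}$$
Finally set $q:=2r$.

**Lemma 2.3.** *Let $h$ have level $j$, and put $F:=K_{h,z}$ and $W:=z+Q_{v_j}$. Let $F^*$ be obtained by averaging $F$ on each cube of level $j+p$. Let $U$ be a union of cubes of level $j+q$ such that*
$$|W\setminus U|\le(2^{d+1}+d)2^{-p}v_j,\tag{11}$$
*and put $\sigma:=F^*1_U$. Then $\sigma$ vanishes off $B_j(z)$, and $\|K_{h,z'}-\sigma\|_1<\delta v_j$ whenever $|z'-z|_\infty\le2^{-j-p}$. If $B_j(z)$ is regular, then*
$$|\nu_s(F)-\nu_m(\sigma)|\le2\varepsilon a_j\qquad\text{for }m\le s\le(1+\gamma)m.$$

*Proof.* The function $F$ vanishes off $W\subset B_j(z)$, so $F^*$ vanishes off $B_j(z)$. A translation by at most $2^{-j-p}$ changes $F$ by at most $\omega(2^{1-p})v_j$ in $L_1$. Integrating over these translations gives $\|F-F^*\|_1\le2^d\omega(2^{1-p})v_j$. Also $\|F-\sigma\|_1\le\|F-F^*\|_1+|W\setminus U|$. The claims now follow from (10), (B1) and (B2). □

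### 2.2. Proof of part (i) of Theorem 1

We prove Proposition 2.1(a).

#### 2.2.1. Step 1: thresholding

For a cube $C$ near $H$, put
$$\mu_C:=mP(C),\qquad w_C:=\nu_m(C)/\mu_C,\qquad e_C:=\mu_C\,\ell(w_C).$$
The two Chernoff bounds for a Poisson variable give $\mathbb P(e_C>x)\le2e^{-x}$. With $\lambda:=1/(1+\varepsilon)$, integration yields
$$\mathbb E\exp\big(\lambda e_C1_{\{e_C>x\}}\big)\le1+\frac2{1-\lambda}e^{-(1-\lambda)x}.\tag{12}$$

For $j_0\le i<j_1+p$, let $\mathcal P_i(z)$ be the partition of $B_i(z)\setminus B_{i+1}(z)$ into cubes of level $i+p$. It has at most $2^{d(p+1)}$ members. We *retain* $C\in\mathcal P_i(z)$ if $e_C>\sqrt{t_i}$. Let $M_i(z)$ be the sum of $e_C$ over the retained cubes of $\mathcal P_{j_0}(z),\dots,\mathcal P_i(z)$.

The cubes of these partitions are disjoint. Independence and (12) give
$$\mathbb Ee^{\lambda M_i(z)}\le\exp\Big(O(1)\sum_{l\ge j_0}e^{-(1-\lambda)\sqrt{t_l}}\Big)\le2.$$
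Therefore $\mathbb P(M_i(z)>(1+2\varepsilon)t_i)\le2v_i^{1+\varepsilon/(1+\varepsilon)}$.

The variable $M_i(z)$ depends on $z$ only through $z^{(i+1)}$, which takes $O(1/v_i)$ values. Sum over these values and over $i$, and use Lemma 2.2. Outside an event of probability $O(\mathfrak h^{\varepsilon/(1+\varepsilon)})\le\mathfrak h^\eta$, all blocks with levels in $[j_0,j_1]$ are regular, and
$$M_i(z)\le(1+2\varepsilon)t_i\qquad(z\in H,\ j_0\le i<j_1+p).\tag{13}$$
We assume both facts for the rest of §2.2.

#### 2.2.2. Step 2: construction of $g$

Fix $z\in H$ and $N=mf(z)$. Define
$$g(x):=\sqrt{N/2}\;1_{I^d}(x)\sum_{C\text{ retained}}w_C1_C(z+x).$$
By uniform continuity of $f$, we have $N|C|=(1+o(1))\mu_C$. So a retained cube contributes at most $(1+o(1))e_C$ to the energy of $g$.

If a cube of $\mathcal P_i(z)$ meets $z+(I^d\setminus Q_h)$, then $v_{i-1}>h$, and hence $t_i\le L(h)+d\log2$. By (7), we also have $t_i\le\log N+O(1)$. Since $t_i\to\infty$, it follows that $t_i\le(1+o(1))\min\{L(h),\log N\}$. Applying (13) to the largest such $i$ gives
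$$\int_{I^d\setminus Q_h}\phi_N(g)\le(1+3\varepsilon)\min\{L(h),\log N\}\qquad(0<h<1).$$
By convexity, $g/(1+3\varepsilon)\in\mathcal E_N$. In particular $g$ satisfies (9).

#### 2.2.3. Step 3: approximation at every bandwidth

Let $h$ have level $j\in[j_0,j_1]$. Let $U$ be the union of those cubes of $\mathcal P_j(z),\dots,\mathcal P_{j+p-1}(z)$ that lie in $z+[0,\infty)^d$. A point of $W\setminus U$ lies either in $B_{j+p}(z)$ or within $2^{-j-p}$ of a lower face of $W$. So (11) holds. With $\sigma$ as in Lemma 2.3, that lemma and (9) give
$$|\nu_s(K_{h,z})-\nu_m(\sigma)|\le2\varepsilon a_j,\qquad\sqrt{2N}\,\Big|\int\big(K_{h,0}-\sigma(z+\cdot)\big)g\Big|\le A\varepsilon a_j.$$

It remains to bound $\nu_m(\sigma)-\sqrt{2N}\int\sigma(z+\cdot)g$. The function $\sigma$ is constant on each of the $O(1)$ cubes that form $U$.

A retained cube contributes at most $|\mu_C-N|C||\,|w_C|=o(1)N|C||w_C|$. By the first bound in (9), these contributions sum to $o(a_j)$.

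Any other cube contributes at most $|\nu_m(C)|$. Since $|x|\le\sqrt{2\ell(x)}+\ell(x)$, we have
$$|\nu_m(C)|\le\sqrt{2\mu_Ce_C}+e_C=O\big(\sqrt{mv_j}\,t_j^{1/4}+t_j^{1/2}\big)=o(a_j).$$

Thus (6) holds for $g$. By (9), it also holds for $g/(1+3\varepsilon)$. □

### 2.3. Proof of part (ii) of Theorem 1

We prove Proposition 2.1(b), so $N=mf(y)$. Put
$$k_0:=\lfloor j_0/r\rfloor-1,\qquad k_1:=\lfloor j_1/r\rfloor+1,\qquad\beta:=\varepsilon\Lambda/10.$$
Then $v_{kr}=e^{-\Lambda k}$ and $\Lambda k_0=L(\mathfrak h)-O(1)$. By (7),
$$k=O(mv_{kr})\qquad(k_0\le k\le k_1).\tag{14}$$

#### 2.3.1. Step 1: a tree of locations

A *node* of generation $k$ will be a cube $u$ of level $kr$, with lower corner $z_u$. The nodes of generation $k_0$ are all the cubes of level $k_0r$ contained in $V$.

Split a node $u$ of generation $k$ into cubes of level $(k+1)r-p$, called *boxes*. In each box, the cube of level $(k+1)r$ at the lower corner is a *child* of $u$. There are $e^{\Lambda(1-p/r)}$ children, and they fill a fraction $2^{-pd}$ of $u$. The child with corner $z_u$ is the *first child*.

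The *shell* $S_u$ is $u$ with its children removed. Distinct nodes, whatever their generations, have disjoint shells. The *cells* of $u$ are the cubes of level $(k+3)r$ contained in $S_u$. We identify the cells of different nodes of one generation by translation.

A *pattern* of generation $k$ is a vector $\pi=(\pi_C)$ of integers in $[-k,k]$, indexed by the cells. Set $\rho_k:=k^{1/4}\sqrt{mv_{kr}}$. A node *matches* $\pi$ if
$$|\nu_m(C)-\rho_k\pi_C|\le2\rho_k\qquad\text{for each of its cells }C.$$
Let $\mathrm{pr}(\pi)$ be the smallest probability of this event over the nodes of generation $k$.

#### 2.3.2. Step 2: a good event that does not depend on $g$

A *plan* up to generation $k\le k_1$ is a deterministic choice, for each $i\in[k_0,k]$, of three items:

- a pattern $\pi_i$;
- a label, *free* or *frozen*;
- a set $D_i$ of at most $e^{\beta i}$ nodes of generation $i$.

Generation $i$ has $O(e^{\Lambda i})$ nodes, each with $O(1)$ cells. So there are at most $\exp(O(k^2e^{\beta k}))$ plans up to generation $k$.

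A plan defines random populations $Y_i$ as follows. The set $Y_{k_0}$ consists of all nodes of generation $k_0$. Each node of $Y_i\setminus D_i$ that matches $\pi_i$ passes all its children to $Y_{i+1}$ if $i$ is free, and only its first child if $i$ is frozen.

Put $x_k:=\#(Y_k\setminus D_k)\,\mathrm{pr}(\pi_k)$. The plan *fails at $k$* if $x_k\ge e^{2\beta k}$ and fewer than $x_k/2$ nodes of $Y_k\setminus D_k$ match $\pi_k$.

The set $Y_k$ is determined by the shells of earlier generations. The matches in generation $k$ are independent of those shells and of each other. By Chernoff's bound, a given plan fails at $k$ with probability at most $\exp(-e^{2\beta k}/8)$. The probability that some plan fails at some generation is therefore at most
$$\sum_{k\ge k_0}\exp\big(O(k^2e^{\beta k})-e^{2\beta k}/8\big).\tag{15}$$

Call a node $u$ of generation $k$ *bad* if $B_j(z)$ is irregular for some $z\in u$ and some $j\in[j_0,j_1]$ with $\lfloor j/r\rfloor=k$. A block determines the cube of level $j$ containing $z$, so an irregular block makes at most one node bad.

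Sort the blocks relevant to generation $k$ by level and by the parities of their corners. This gives at most $r2^d$ families of disjoint blocks. Within a family, irregularities are independent, and by Lemma 2.2 their expected number is at most $1$. The probability of at least $l$ irregularities in the family is thus at most $1/l!\le2^{1-l}$. So the probability that some generation $k$ has more than $e^{\beta k}$ bad nodes is at most
$$\sum_{k\ge k_0}r2^d\cdot2^{\,1-e^{\beta k}/(r2^d)}.\tag{16}$$

The sum of (15) and (16) is at most $\exp(-e^{\beta k_0/2})\le\exp(-\mathfrak h^{-\eta})$. From now on we assume that no plan fails and that each generation $k$ has at most $e^{\beta k}$ bad nodes. Since this covers all plans, we may choose one that depends on both $g$ and the sample.

#### 2.3.3. Step 3: the cost of following $g$

Fix $g\in\mathcal E_N$. Put $R_k:=Q_{v_{kr}}\setminus Q_{v_{(k+1)r}}$ and $E_k:=\int_{R_k}\phi_N(g)$. By (1),
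$$\sum_{i=k_0}^kE_i\le\Lambda(k+1).\tag{17}$$
Apply (3) with $\tau=\sqrt{(E_k+1)/v_{kr}}$, which is $O(\sqrt N)$ by (14) and (17). We get
$$\sqrt{2N}\int_{R_k}|g|=O\Big(\sqrt{mv_{kr}(E_k+1)}\Big)\qquad(k_0\le k\le k_1).\tag{18}$$

For a node $u$ of generation $k$, we have $S_u-z_u\subset R_k$ up to a null set. For each cell $C$ of $u$, define
$$\theta_C:=(1-\varepsilon)\sqrt{2N}\int_{C-z_u}g.$$
By (17) and (18), $\theta_C/\rho_k=O(k^{1/4})$. So $\pi_k:=(\lfloor\theta_C/\rho_k\rfloor)_C$ is a pattern, and it does not depend on $u$. We claim that
$$\log\mathrm{pr}(\pi_k)\ge-(1-\varepsilon/2)E_k-1.\tag{19}$$

Let $\bar w_C\ge-1$ be the average of $g\sqrt{2/N}$ over $C-z_u$. Put $s_C:=(1-\varepsilon)N|C|/\mu_C$, where $\mu_C=mP(C)$ as before. The assumption on $V$ gives $s_C\le1$, so $\theta_C/\mu_C=s_C\bar w_C\ge-1$.

Let $\mathbb Q$ be the law under which the cell counts of $u$ are independent Poisson variables with means $\mu_C+\theta_C$. By convexity and Jensen's inequality, its relative entropy with respect to their true law is
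$$\mathrm{KL}=\sum_C\mu_C\,\ell(s_C\bar w_C)\le(1-\varepsilon)\sum_CN|C|\,\ell(\bar w_C)\le(1-\varepsilon)E_k.$$

By (14), (17) and (18), $\sum_C(\mu_C+\theta_C)=O(mv_{kr})$. Chebyshev's inequality shows that the event $\mathcal M$ that $u$ matches $\pi_k$ satisfies $\mathbb Q(\mathcal M)\ge1-O(k^{-1/2})\ge1-\varepsilon/2$. Restricting both laws to the partition $\{\mathcal M,\mathcal M^c\}$ cannot increase relative entropy, so
$$\mathrm{KL}\ge\mathbb Q(\mathcal M)\log\big(1/\mathbb P(\mathcal M)\big)-\log2.$$
Since $1-\varepsilon\le(1-\varepsilon/2)^2$ and $\log2\le1-\varepsilon/2$, this proves (19).

#### 2.3.4. Step 4: survival

Call $k\in[k_0,k_1]$ *heavy* if $E_k>\sqrt k$. Consider the plan with the patterns of Step 3, in which $D_k$ is the set of bad nodes, and in which the frozen generations are those within distance $2$ of a heavy one.

By (17), the number of heavy indices up to $k$ is at most $k^{2/3}+\Lambda(k+1)k^{-1/3}$. So only $O(k^{2/3})$ generations up to $k$ are frozen.

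We show by induction that
$$\#Y_k\cdot\mathrm{pr}(\pi_k)\ge2e^{2\beta k}\qquad(k_0\le k\le k_1).\tag{20}$$
If (20) holds at $i$, then removing $D_i$ leaves at least half of $Y_i$, so $x_i\ge e^{2\beta i}$. Since the plan does not fail, at least $\#Y_i\cdot\mathrm{pr}(\pi_i)/4$ nodes reproduce.

Suppose that (20) holds for all $i\in[k_0,k)$. We have $\log\#Y_{k_0}\ge\Lambda k_0-O(1)$. Using (19) and $1+\log4<3$, and then (17) and (10), we obtain
$$\begin{aligned}\log\big(\#Y_k\cdot\mathrm{pr}(\pi_k)\big)&\ge\Lambda\Big(1-\frac pr\Big)k-O(k^{2/3})-3k-\Big(1-\frac\varepsilon2\Big)\sum_{i=k_0}^kE_i\\&\ge\frac{\varepsilon\Lambda k}4-O(k^{2/3}).\end{aligned}$$
Since $2\beta=\varepsilon\Lambda/5$ and $k\ge k_0\to\infty$, this gives (20) at $k$.

In particular $Y_{k_1+1}$ is nonempty. Choose a node $u_{k_1+1}$ in it, let $z\in V$ be its lower corner, and let $u_k$ be its ancestor in generation $k$. For every $k\in[k_0,k_1]$, the node $u_k$ matches $\pi_k$ and is not bad. Hence $B_j(z)$ is regular for all $j\in[j_0,j_1]$.

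#### 2.3.5. Step 5: approximation at every bandwidth

Let $h$ have level $j\in[j_0,j_1]$, and put $k:=\lfloor j/r\rfloor$, so that $k_0<k<k_1$. Take
$$U:=S_{u_{k-1}}\cup S_{u_k}\cup S_{u_{k+1}}.$$
This is a union of cubes of level $(k+2)r\le j+q$.

We check (11). The window $W=z+Q_{v_j}$ lies in the box containing $u_k$, and this box is contained in $u_k\cup S_{u_{k-1}}$. So $W\setminus U$ is covered by the children and the siblings of $u_{k+1}$. The children have total volume at most $2^{-pd}v_j$. If $j>(k+1)r-p$, then $W$ lies in the box containing $u_{k+1}$ and meets no sibling. Otherwise $B_j(z)$ is a union of cubes of level $(k+1)r-p$, and the siblings fill at most a fraction $2^{-pd}$ of it. In both cases $|W\setminus U|\le(1+2^d)2^{-pd}v_j$, which implies (11).

Let $\sigma$ be as in Lemma 2.3. The cells of $u_{k-1},u_k,u_{k+1}$ have levels at least $(k+2)r\ge j+p$, so $\sigma$ takes a constant value $\sigma_C$ on each of them. There are $O(1)$ such cells. Because the three nodes match their patterns, each cell satisfies $|\nu_m(C)-\theta_C|=O(k^{1/4}\sqrt{mv_j})=o(a_j)$. Lemma 2.3 therefore gives
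$$\Big|\nu_s(K_{h,z})-\sum_C\sigma_C\theta_C\Big|\le3\varepsilon a_j\qquad(m\le s\le(1+\gamma)m).$$
To obtain (6), it remains to show that
$$\Big|\sum_C\sigma_C\theta_C-\sqrt{2N}\int K_{h,0}\,g\Big|\le A\varepsilon a_j.\tag{21}$$

*Case 1: one of $k-1,k,k+1$ is heavy.* All three generations are then frozen, so $u_{k-1},\dots,u_{k+2}$ have a common lower corner $z'$. It follows that $|z-z'|_\infty\le2^{-(k+2)r}\le2^{-j-p}$, that $B_j(z)=z'+[0,2^{1-j})^d$, and that
$$\sum_C\sigma_C\theta_C=(1-\varepsilon)\sqrt{2N}\int\sigma(z'+x)g(x)\,dx.$$
By Lemma 2.3, the function $\varphi:=\sigma(z'+\cdot)-K_{h,0}$ vanishes off $Q_{v_{j-1}}$ and satisfies $\|\varphi\|_1<\delta v_j$. The two bounds in (9) give (21).

*Case 2: none of $k-1,k,k+1$ is heavy.* By (18),
$$\sqrt{2N}\int_{R_{k-1}\cup R_k\cup R_{k+1}}|g|=O\big(k^{1/4}\sqrt{mv_j}\big)=o(a_j).$$
So the sum in (21) is $o(a_j)$. Moreover, $Q_h\subset R_k\cup R_{k+1}\cup Q_{v_{(k+2)r}}$, and the last set has volume at most $2^{-p}v_j\le\delta v_j$. By (9), the integral term in (21) is at most $A\varepsilon a_j$ in absolute value, so (21) holds again.

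The point $z$ does not depend on $K$, $h$ or $s$. This proves Proposition 2.1(b). □

### 2.4. Proof of part (iii) of Theorem 1

Let $N=nf(z)$, $0<\zeta<1/2$ and $g\in\mathcal E_N\cup\mathcal E_\infty$. Define
$$g':=g\,1_{\{|g|\le\zeta\sqrt{N/2}\}}\,1_{I^d\setminus Q_{1/N}}.$$
Since $\ell''(x)=1/(1+x)$, we have $g'^2/(1+\zeta)\le\phi_N(g')\le g'^2/(1-\zeta)$. Hence $(1-\zeta)g'\in\mathcal E_N\cap\mathcal E_\infty$.

Where $|g|>\zeta\sqrt{N/2}$, both $g^2$ and $\phi_N(g)$ are at least $c_\zeta\sqrt N|g|$, for some $c_\zeta>0$. Use this on the set $\Delta_1$ from the proof of Lemma 2.1, and use (5) on the rest of $Q_h$. We get
$$\int_{Q_h}|g-g'|\le\frac{2L(h)}{c_\zeta\sqrt N}+O\big(hL(h)\big)+\int_{Q_{1/N}}|g|.$$
Uniformly on $[h_n,\mathfrak h_n]$, we have $Nh/L(h)\to\infty$ and $h\to0$. So the first two terms are $o(\sqrt{hL(h)})$. The same is true of the third by Lemma 2.1, because $|Q_{1/N}|/h\to0$.

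It follows that $\|\Psi_g-\Psi_{(1-\zeta)g'}\|_n\le A\zeta+o(1)$, uniformly in $g$ and $z$. Letting $\zeta\downarrow0$ completes the proof of Theorem 1. □
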